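# One Invented Predicate Suffices: The Exact Arity of Predicate Invention for Constrained Programs over Zero and Successor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicate invention makes every recursively enumerable relation finitely definable. We determine how little has to be invented when the data are numerals, there is no background knowledge, and the clauses contain no existential variables.

We prove that every recursively enumerable $k$-ary relation is definable with one invented predicate of arity $k+1$. Each clause is a ground fact or has a single body literal with the same variables as its head. The arity is optimal: the square numbers ($k=1$) and the coprime tuples ($k\ge2$) have no definition without existential variables whose invented predicates have arity at most $k$, however many predicates and body literals are used. The construction rests on a deterministic two-counter machine that converts $2^n$ into $n$. It also shows that nondeterministic two-counter machines accept all recursively enumerable sets without any input encoding.

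**Keywords:** Inductive Logic Programming, Predicate Invention, Constrained Clauses, Counter Machines.

## 1. Introduction

A learner in Inductive Logic Programming may fail because its vocabulary cannot express the target. *Predicate invention (PI)* responds by adding predicate symbols. The learner must then decide how many symbols to add and how many arguments to give them, and these choices remain a main difficulty for current systems (Cropper & Morel, 2021).

Stahl (1995) classified language biases by whether PI can turn failure into success. She starts from the theorem of Kleene (1952), by which finitely many new predicates suffice to axiomatize any recursively enumerable (r.e.) target. Her first example of a target that needs them is the set of square numbers over $0$ and $s$. She defines it with two ternary predicates, addition and multiplication, and with existential variables. At the other extreme, she proves PI useless for function-free *constrained* clauses, which have no existential variables.

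We ask how far her positive example, and Kleene's theorem over the same functors, can be improved. Horn programs compute all recursive functions (Tärnlund, 1977; Šebelík & Štěpánek, 1982). For constrained clauses with one body literal, the best earlier bounds we know come from counter machines, with one predicate per state and one argument per counter. Three counters can handle one or two unencoded inputs (Schroeppel, 1972; Petersen, 2015), so finitely many ternary predicates define any r.e. set.

Two counters are universal on exponentially encoded inputs (Minsky, 1967). This gives a definition of $\{2^n : n\in R\}$ with binary predicates, but a learner has to define $R$ itself. The distinction is a real one. A deterministic two-counter machine cannot compute $2^n$ from $n$ (Schroeppel, 1972), and it cannot decide whether its input is a square (Ibarra & Trân, 1993).

We show that the encoding can nevertheless be undone with two counters, and that the states need neither separate predicates nor an extra argument. Hence one binary invented predicate defines any r.e. set, and one predicate of arity $k+1$ defines any r.e. relation of arity $k$. We also prove the matching lower bound. To our knowledge, the result for sets is new even if any number of binary predicates is allowed in such clauses.

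Section 2 fixes the setting. Section 3 gives the construction and Section 4 the lower bound. Section 5 draws consequences for counter machines, and the last two sections summarize the resulting picture.

## 2. Definitions

The only function symbols are the constant $0$ and the unary functor $s$. We identify $s^n(0)$ with $n\in\mathbb N=\{0,1,\dots\}$ and write $X+c$ for $s^c(X)$. A *program* is a finite set of definite clauses. The background knowledge is empty.

**Definition.** A program $H$ *defines* $R\subseteq\mathbb N^k$, $k\ge1$, if for the target predicate $t$ we have $H\models t(n_1,\dots,n_k)$ exactly when $(n_1,\dots,n_k)\in R$. All other predicates of $H$ are *invented*.

A variable of a clause is *existential* if it does not occur in the head. As in (Stahl, 1995), a clause is *constrained* if it has no existential variables, and *completely bound* if head and body have the same variables. We call a program *plain* if every clause is completely bound and has at most one body literal. The facts of a plain program are therefore ground.

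A *counter machine* has a finite control and finitely many counters over $\mathbb N$, which it can increment, decrement and test for zero. We use the following classical results.

**THEOREM 1** (Minsky, 1967). *Every partial recursive map on tuples is computed by a deterministic counter machine whose auxiliary counters start and end at zero. A machine with counters $c_1,\dots,c_d$ can be simulated, instruction by instruction, with two counters $a,b$. Between simulated instructions, $b=0$ and $a=2^{c_1}3^{c_2}5^{c_3}7^{c_4}\cdots$.*

Our intermediate model is a restricted form of the one-register machines of Minsky and Schroeppel.

**Definition.** An *affine machine* has finitely many states, one register over $\mathbb N$, and finitely many rules
$$(q,\ \alpha z+r)\to(q',\ \alpha' z+r'),\qquad \alpha,\alpha'\in\{1,2,3\},\quad r,r'\in\mathbb N .$$
A rule permits the displayed step for every $z\in\mathbb N$. The machine is *deterministic* if no configuration has two successors.

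An affine machine can add and subtract 1, multiply and divide by 2 and 3, and branch on residues modulo 2 and 3. If its register is $2^a3^bm$ with $m$ coprime to 6, it can therefore use $a$ and $b$ as counters without changing $m$. By Theorem 1 it can run any counter machine in this way. We call this *computing in the exponent*. When all simulated counters are zero, the register is $2m$.

## 3. Usefulness of a Single Invented Predicate

This section proves the following theorem.

**THEOREM 2** *Every r.e. relation $R\subseteq\mathbb N^k$ is defined by a plain program with one invented predicate, of arity $k+1$.*

The main task is to get from a code of $n$ to $n$ itself. Computing in the exponent never changes the factor $m$, and adding 1 to the register destroys what the exponents store. Our machine accepts this loss at every step. It recovers by reading the low ternary digits of its register, and it follows a route on which these digits determine the whole number.

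### 3.1. Reading the Low Digits

A *digit algorithm* learns about a number $z$ only by asking for $z \bmod 3^j$, for values of $j$ that it chooses. If it halts, it returns an answer from a fixed finite set.

**LEMMA 1** *For every digit algorithm there is a deterministic affine machine with the following property. Started on any $z$ for which the algorithm halts, it stops with $z$ in its register and the answer in its state.*

**Proof:** The machine replaces $z$ by $m=6z+1$, doubles the register, and runs the algorithm in the exponent. At the end it clears the simulated counters and turns $2m$ back into $z$. Since $m\bmod 3^{j+1}$ determines $z\bmod 3^j$, it suffices to obtain the residues of $m$. We do so in three steps.

*Probing.* Between simulated instructions the register is $2^am$ with $a\ge1$. Subtracting 1 gives an odd positive number $3^vw$, where $w$ is coprime to 6. Apply $3z\to2z$ as long as possible, counting the applications modulo 2 in the state. This gives $2^vw$. Then apply $2z\to3z$ as long as possible and add 1. The register is restored, and the machine knows the parity of $v$. We give the simulated counter machine this *probe* as an additional branching instruction.

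*Steering.* Given $j\ge1$ and $c$ coprime to 3, the simulated machine can arrange
$$2^ac\equiv1 \pmod{3^{j+2}}\tag{1}$$
without losing its data. Since 2 is a primitive root modulo every power of 3, condition (1) says that $a\equiv a_0 \pmod{2\cdot3^{j+1}}$ for a computable $a_0\ge1$.

The machine first packs all its data, including $j$ and $a_0$, into $c_4$. It then sets $c_1,c_2$ so that $a_0=2^{c_1}3^{c_2}u$ with $u$ coprime to 6, and sets $c_3$ so that
$$5^{c_3}7^{c_4}\equiv u\pmod{2\cdot3^{j+1}}.$$
This is possible because 5 is a primitive root for this modulus. After all further counters are cleared, $a=2^{c_1}3^{c_2}5^{c_3}7^{c_4}$ satisfies (1).

*Finding the next digit.* We know that $m\equiv1\pmod3$. Suppose that $m\bmod3^j$ is known. For each of the nine classes $c$ modulo $3^{j+2}$ with $c\equiv m\pmod{3^j}$, steer and then probe. By (1),
$$2^am-1\equiv2^a(m-c)\pmod{3^{j+2}}.$$
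If $c\not\equiv m\pmod{3^{j+1}}$, then $v=j$. For the two classes that agree with $m$ modulo $3^{j+1}$ but not modulo $3^{j+2}$, we get $v=j+1$. So some probe reports a parity different from that of $j$, and every class $c$ with this outcome is congruent to $m$ modulo $3^{j+1}$. ■

### 3.2. Legible Numbers

A digit algorithm cannot tell whether it has seen all nonzero digits of $z$. It can, however, make a guess that is usually right.

**Definition.** A positive integer is *admissible* if it is not one of $1,3,9,\dots$. For admissible $z$, let $\gamma(z)$ be the least admissible $c$ such that
$$z\equiv c\pmod{3^{4^c}}.$$
Thus $2\le\gamma(z)\le z$. The number $z$ is *legible* if $\gamma(z)=z$.

A digit algorithm finds $\gamma(z)$ by trying $c=2,4,5,\dots$ in turn.

**Example:** The number 2 is legible. The number $2+3^{16}$ is not, since it is mistaken for 2. □

A *cell of level $\ell$* is an interval $[z/3^\ell,(z+1)/3^\ell]$, with $z$ an integer, that lies in the open interval $(1,3)$. Its numerators $z$ and $z+1$ lie strictly between $3^\ell$ and $3^{\ell+1}$, so they are admissible. The cell is *legible* if both numerators are.

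**LEMMA 2**

*(a) If $z$ is legible, so is $3z$.*

*(b) For $L\ge1$, every nested chain of cells of levels $L,L+1,\dots,2L-1$ contains a legible cell.*

**Proof:** (a) Suppose that $c=\gamma(3z)<3z$. Then 3 divides $c$, and $c/3$ is admissible and smaller than $z$. Moreover $z\equiv c/3$ modulo $3^{4^c-1}$, and $4^c-1\ge4^{c/3}$. So $z$ is not legible.

(b) Let $(w_\ell)$ be either the sequence of left numerators of the chain or the sequence of right numerators. We show that at most $L/3$ of its terms are not legible. Then at most $2L/3$ of the $L$ cells are not legible.

Fix a number $c$ such that $c=\gamma(w_\ell)<w_\ell$ for some $\ell$. Then $3^{4^c}\le w_\ell-c<3^{2L}$, so
$$4^c<2L.\tag{2}$$
Suppose that $\gamma$ takes the value $c$ at two levels $\ell$ and $\ell+d$, with $d\ge1$. Because the cells are nested, $w_{\ell+d}=3^dw_\ell+e$ with $|e|\le3^d-1$. Hence $3^{4^c}$ divides $(3^d-1)c+e$. As $c\ge2$,
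$$0<(3^d-1)c+e<3^{d+c}.$$
It follows that $d>4^c-c\ge4^c/2$. So $\gamma$ takes the value $c$ at no more than $1+2L/4^c$ levels, which by (2) is at most $4L/4^c$. The sum of these bounds over all $c\ge2$ is $L/3$. ■

**LEMMA 3** *Let $n\in\mathbb N$ and $L=2^n$. From $n$ one can compute a finite sequence $P_n$ of distinct legible numbers such that:*

- *all terms lie strictly between $3^L$ and $3^{2L}$;*
- *the first term is $2\cdot3^L$, and the last is $3^i(3n+2)$ for some $i\ge0$;*
- *each term after the first arises from its predecessor by adding 1, subtracting 1, multiplying by 3 or dividing by 3.*

**Proof:** Choose $j$ with $y=(3n+2)/3^j\in(1,3)$. Then $j\le n<L$. The number $2\cdot3^L$ is legible by Lemma 2(a). If $y=2$, it forms the whole sequence.

Otherwise, the closed interval with endpoints 2 and $y$ is a union of cells of level $L$. Repeatedly split every cell that is not legible into its three subcells of the next level. By Lemma 2(b), this ends with a subdivision into legible cells of levels between $L$ and $2L-1$.

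Walk through this subdivision from 2 to $y$, starting at level $L$. When the walk is at the point $x$ and at level $\ell$, record the number $3^\ell x$. Before crossing a cell of level $\ell'$, change the level from $\ell$ to $\ell'$ in unit steps, which multiply or divide the recorded number by 3. Both $3^\ell x$ and $3^{\ell'}x$ are legible, so by Lemma 2(a) all numbers recorded in between are legible too. Then cross the cell, which adds or subtracts 1.

No pair $(x,\ell)$ is visited twice, and $3^\ell x$ determines this pair because $1<x<3$. So the terms are distinct. The construction is effective because legibility is decidable. ■

**Example:** For $n=1$ we have $L=2$ and $y=5/3$. No cell has to be split, and $P_1=(18,17,16,15)$. □

### 3.3. Decoding

**THEOREM 3** *There is a deterministic affine machine that, for every $n\in\mathbb N$, turns the register value $2^{2^n}$ into $n$ and stops in a designated final state.*

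**Proof:** Let $L=2^n$. The machine applies $2z\to3z$ as long as possible and then doubles the register. It now holds $2\cdot3^L$, the first term of $P_n$.

Consider the following digit algorithm. It computes $c=\gamma(z)$, finds the number $n'$ with $3^{2^{n'}}<c<3^{2^{n'+1}}$, and locates $c$ in $P_{n'}$. It answers with the operation that leads to the next term, or with "stop" if $c$ is the last term. If $z$ is a term of $P_n$, then $c=z$ and $n'=n$, so the algorithm halts with the correct answer.

The machine repeatedly runs this algorithm by Lemma 1 and performs the operation returned. It thereby follows $P_n$ to the last term $3^i(3n+2)$. Finally it divides by 3 as long as possible and applies $3z+2\to z$. ■

### 3.4. From Machines to Clauses

**Proof of Theorem 2:** We equip affine machines with output counters $w_2,\dots,w_k$. These start at zero and are never read. A rule may carry a label $i$, in which case it also increments $w_i$.

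*Step 1: a machine that generates $R$.* For a tuple $(n_1,\dots,n_k)$, put
$$N_1=n_1,\qquad N_i=3^{n_i}(3N_{i-1}+1)\quad(2\le i\le k),$$
and call $N_k$ its code. The codes of the tuples in $R$ form an r.e. set.

The machine starts in a state $q_0$ with register 2 and computes in the exponent. It nondeterministically increments $c_1$ to some value $N$. It then runs a procedure that halts exactly if $N$ is the code of a tuple in $R$, preserving $c_1$ and clearing all other counters. The register is now $2^{2^N}$, and Theorem 3 turns it into $N$.

Next, for $i=k,\dots,2$, the machine applies $3z\to z$ with label $i$ as long as possible and then applies $3z+1\to z$. It ends in a final state that has no rules. This state is reachable with register $n_1$ and outputs $n_2,\dots,n_k$ exactly when $(n_1,\dots,n_k)\in R$.

*Step 2: moving low digits into the state.* The clauses below scale the register by a factor $g$ that is at least the number of states. We compensate for this in advance.

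Let the machine have $\sigma$ states, and choose $g=3^h\ge2\sigma$. Add states $[i,r]$ for $0\le i<h$ and $0\le r<3^i$, where $[0,0]$ is the old final state. For $i<h-1$ and $e\in\{0,1,2\}$, add the rules
$$([i,r],\ 3z+e)\to([i+1,\ r+3^ie],\ z).$$
In state $[i,r]$ with register $x$ we have $n_1=3^ix+r$. In particular, in state $[h-1,r]$ with register $3z+e$,
$$n_1=gz+3^{h-1}e+r.\tag{3}$$
There are now at most $\sigma+(g-1)/2\le g$ states. We identify them with distinct numbers in $\{0,\dots,g-1\}$.

*Step 3: representing configurations.* Write $\bar q=2q\bmod g$. For $u,v\in\mathbb N$, the atom
$$new(gu+q,\ gv+\bar q,\ w_2,\dots,w_k)$$
*represents* the configuration with state $q$, register $2u+v$ and outputs $w_2,\dots,w_k$. Let $\mathbf W$ stand for the variables $W_2,\dots,W_k$, and define the patterns
$$\begin{aligned}
\langle q,1,r\rangle&=new(q,\ Z+gr+\bar q,\ \mathbf W),\\
\langle q,2,r\rangle&=new(Z+q,\ gr+\bar q,\ \mathbf W),\\
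\langle q,3,r\rangle&=new(Z+q,\ Z+gr+\bar q,\ \mathbf W).
\end{aligned}$$
For $Z=gz$, the pattern $\langle q,\alpha,r\rangle$ represents state $q$ and register $\alpha z+r$.

Conversely, suppose that an atom representing a configuration with state $p$ is an instance of $\langle q,\alpha,r\rangle$. Then $p=q$, as a comparison modulo $g$ shows:

- for $\alpha=1$, the first argument gives $p\equiv q$;
- for $\alpha=2$, the second argument gives $2p\equiv2q$, and $g$ is odd;
- for $\alpha=3$, the difference of these two arguments gives $p\equiv q$.

It follows in each case that $Z=gz$ for some $z\in\mathbb N$, so the register is $\alpha z+r$.

*Step 4: the program.* The program contains the three clauses
$$\begin{aligned}
&new(q_0,\ 2g+\bar q_0,\ 0,\dots,0)\\
&new(X+g,\ Y,\ \mathbf W)\leftarrow new(X,\ Y+2g,\ \mathbf W)\\
&new(X,\ Y+2g,\ \mathbf W)\leftarrow new(X+g,\ Y,\ \mathbf W).
\end{aligned}$$
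For each rule $(q,\alpha z+r)\to(q',\alpha'z+r')$ it contains
$$\langle q',\alpha',r'\rangle\leftarrow\langle q,\alpha,r\rangle,$$
with $W_i+1$ in place of $W_i$ in the head if the rule has label $i$. For each state $[h-1,r]$ and each $e\in\{0,1,2\}$ it contains
$$t(Z+3^{h-1}e+r,\ \mathbf W)\leftarrow\langle[h-1,r],3,e\rangle.$$
This program is plain.

Its fact represents the initial configuration. The next two clauses change $(u,v)$ by $\pm(1,-2)$ within $\mathbb N^2$. From one representative of a configuration they therefore derive exactly the representatives of that configuration. By Step 3, the clause for a rule can be applied to a representative only in order to perform a step of that rule. Every such step is performed on a suitable representative.

Induction on derivations in one direction, and on runs in the other, shows that the derivable $new$-atoms are exactly the representatives of the reachable configurations. By Step 1, Step 3 and (3), the clauses for $t$ derive exactly the tuples in $R$. ■

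## 4. Insufficiency of Invented Predicates of Smaller Arity

The lower bound holds in a much larger language than that of Theorem 2. It includes all constrained programs and all programs with at most one body literal per clause.

Let $R_1$ be the set of squares. For $k\ge2$, let $R_k$ be the set of $k$-tuples with greatest common divisor 1.

**THEOREM 4** *Let $H$ be a program whose invented predicates have arity at most $k$, and in which no existential variable occurs in two body literals of a clause. Then $H$ does not define $R_k$.*

The proof compares the information inside a cube with the information on its boundary. This method is familiar from automata on pictures (Blum & Hewitt, 1967; Kari & Moore, 2001). The abundance of local patterns among coprime tuples is also known (Herzog & Stewart, 1971; Pleasants & Huck, 2013), and we include the short argument.

**Proof:** Let $H$ define $R\subseteq\mathbb N^k$, let $M$ be its least Herbrand model, and let $d$ bound the nesting depth of $s$ in $H$. Fix $n\ge1$ and put $Q=\{1,\dots,n\}^k$. Call $\mathbf a\in\mathbb N^k$ *spread* if all $a_i\ge d$ and $|a_i-a_j|\ge n+d$ for $i\ne j$. The *window* at $\mathbf a$ is the set $\{\mathbf v\in Q:\mathbf a+\mathbf v\in R\}$.

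*Step 1: there are at most $2^{Kn^{k-1}}$ different windows at spread points, where $K$ depends only on $H$.*

Fix a spread point $\mathbf a$. An atom is *inner* if it has the form $p(\pi(\mathbf a+\mathbf v))$, where $p$ is $k$-ary, $\pi$ permutes the coordinates and $\mathbf v\in Q$. Such an atom determines the triple $(p,\pi,\mathbf v)$.

The arguments of an inner atom exceed $d$ and differ pairwise by more than $d$. So a clause head with an inner instance has the form $p(X_1+c_1,\dots,X_k+c_k)$ with distinct variables. Fix a clause with such a head, and fix $\pi$. Each $\mathbf v\in Q$ then determines the values of $X_1,\dots,X_k$. Since existential variables are not shared, the body literals can be evaluated separately. There are two kinds.

- A literal may omit some $X_i$. Whether it can be satisfied in $M$ then depends on at most $k-1$ coordinates of $\mathbf v$. We record these $n^{k-1}$ truth values.
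- A literal may contain every $X_i$. It is then $k$-ary and has no other variables. Its instance is $p'(\pi'(\mathbf a+\mathbf v+\boldsymbol\delta))$, where $\pi'$ and $\boldsymbol\delta\in\{-d,\dots,d\}^k$ do not depend on $\mathbf a$ or $\mathbf v$. This atom is inner if $\mathbf v+\boldsymbol\delta\in Q$. For the at most $kdn^{k-1}$ other values of $\mathbf v$, we record its truth value in $M$.

Over all clauses and permutations we record at most $Kn^{k-1}$ bits, indexed independently of $\mathbf a$. Substituting them for the corresponding literals gives a propositional definite program on the triples $(p,\pi,\mathbf v)$. This program depends on $\mathbf a$ only through the recorded bits.

Let $M'$ be its least model, read as a set of inner atoms. The inner part of $M$ satisfies the propositional program, so $M'\subseteq M$. Let $M''$ consist of $M'$ and the atoms of $M$ that are not inner. We claim that $M''$ is a model of $H$.

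Consider a ground clause instance with body in $M''\subseteq M$. Its head is in $M$, and hence in $M''$ if it is not inner. If the head is inner, the recorded bits for this instance are true and its remaining literals lie in $M'$. So the head lies in $M'$, which proves the claim.

Thus $M''=M$, and $M'$ is the inner part of $M$. The recorded bits therefore determine the window.

*Step 2: $R_k$ has more windows.*

For $k=1$, the gaps between squares grow without bound. So all $n$ singletons occur as windows at spread points, which contradicts Step 1 for $n>2^K$.

For $k\ge2$, let $V=Q\cap R_k$. Then
$$|V|\ge n^k\Bigl(1-\sum_{j\ge2}j^{-2}\Bigr)\ge n^k/3.$$
We show that every $T\subseteq V$ is a window at a spread point. Choose distinct primes $p_{\mathbf v}>n$ for $\mathbf v\in V\setminus T$. By the Chinese remainder theorem there is $a_1\ge d$ with $a_1\equiv0\pmod{n!}$ and $a_1\equiv-v_1\pmod{p_{\mathbf v}}$ for all these $\mathbf v$.

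Let $S$ be the finite set of the other primes greater than $n$ that divide one of $a_1+1,\dots,a_1+n$. For $i\ge2$, choose $a_i$ divisible by $n!$ and by all primes in $S$, with $a_i\equiv-v_i\pmod{p_{\mathbf v}}$ for all $\mathbf v\in V\setminus T$. Take these numbers successively large enough that $\mathbf a$ is spread.

Let $\mathbf w\in Q$. We determine when a prime $p$ divides all coordinates of $\mathbf a+\mathbf w$:

- for $p\le n$, exactly when $p$ divides all coordinates of $\mathbf w$;
- for $p=p_{\mathbf v}$, exactly when $\mathbf w=\mathbf v$;
- for $p\in S$, never, since $p$ does not divide $a_2+w_2$;
- for any other $p$, never, since $p$ does not divide $a_1+w_1$.

So the window at $\mathbf a$ is $T$. This gives at least $2^{n^k/3}$ windows, which contradicts Step 1 for $n>3K$. ■

For $k=1$ the condition on existential variables can be dropped, by an observation of Stahl (1995). With unary predicates, the literals of a clause that contain existential variables share no variable with the head. If they are jointly satisfiable in $M$, delete them, and otherwise delete the clause. Neither change affects $M$. So the squares need an invented predicate of arity at least 2 even in unrestricted Horn logic.

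For $k\ge2$ the condition is essential.

**Example:** For a prime $p$, the following clauses make $exp_p(Z,N)$ true exactly when $Z>0$ and $N$ is the exponent of $p$ in $Z$.
$$\begin{aligned}
&mul_p(0,0)\\
&mul_p(X+1,Y+p)\leftarrow mul_p(X,Y)\\
&exp_p(Y+r,0)\leftarrow mul_p(X,Y)\qquad(0<r<p)\\
&exp_p(Z,N+1)\leftarrow mul_p(Y,Z),\ exp_p(Y,N)
\end{aligned}$$
Let $R$ be r.e., and let $p_1,\dots,p_k$ be distinct primes. By Theorem 2, define a unary predicate $code$ for the numbers $p_1^{n_1}\cdots p_k^{n_k}$ with $(n_1,\dots,n_k)\in R$. Adding
$$t(X_1,\dots,X_k)\leftarrow code(Z),\ exp_{p_1}(Z,X_1),\dots,exp_{p_k}(Z,X_k)$$
defines $R$ with invented predicates of arity at most 2. □

## 5. Consequences for Two-Counter Machines

The construction also limits how far the negative results of Schroeppel and of Ibarra and Trân extend.

**THEOREM 5** *Let $f$ be a partial recursive function on $\mathbb N$, and let $R\subseteq\mathbb N$ be r.e.*

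*(a) Some deterministic two-counter machine turns $(2^n,0)$ into $(f(n),0)$ whenever $f(n)$ is defined.*

*(b) Some nondeterministic two-counter machine has an accepting run from $(n,0)$ exactly when $n\in R$.*

*(c) Some deterministic two-counter machine turns $(n,0)$ into $(f(n),0)$ whenever $f(n)$ is defined and $3n+2$ is legible. For every $N\ge1$, legibility fails for fewer than $10^{-7}N$ of the numbers $n<N$.*

**Proof:** A two-counter machine simulates an affine machine by keeping the register in one counter. It uses the other for residue tests and for multiplication and division by constants. This preserves determinism.

(a) By Theorem 1, two counters can turn $2^n$ into $2^{2^{f(n)}}$. Then apply Theorem 3.

(b) Take the machine from Step 1 of the proof of Theorem 2, with $k=1$, and reverse all its rules. The result is again an affine machine. Simulate it from the old final state with register $n$, and accept on reaching state $q_0$ with register 2.

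(c) First compute $3n+2$. By Lemma 2(a), all numbers $3^i(3n+2)$ are legible. A digit algorithm can thus recover $n$ from any of them and decide whether it is the last term of $P_n$. Using Lemma 1, multiply by 3 until that term is reached.

Next, follow $P_n$ backwards to $2\cdot3^{2^n}$ by the method of Theorem 3. Halve the register and apply $3z\to2z$ as long as possible, which gives $2^{2^n}$. Finish with part (a) for the partial recursive function $2^n\mapsto f(n)$.

If $n<N$ and $3n+2$ is not legible, then $3n+2=c+j\cdot3^{4^c}<3N$ for some $c\ge2$ and $j\ge1$. There are at most $3N\sum_{c\ge2}3^{-4^c}<10^{-7}N$ such numbers. ■

## 6. Capabilities of PI over Zero and Successor

Table 1 collects the results of Sections 3 and 4.

*Table 1.* Least bound on the arity of invented predicates under which all r.e. $k$-ary relations are definable.

| Clauses | Invented predicates | $k=1$ | $k\ge2$ |
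|---|---|---|---|
| plain | one | 2 | $k+1$ |
| at most one body literal | any number | 2 | $k+1$ |
| constrained | any number | 2 | $k+1$ |
| unrestricted definite | any number | 2 | at most 2 |

Stahl distinguishes a weak sense of usefulness, in which PI rescues some failing task, from a strong sense, in which it rescues all of them. Without functors, her results deny completely bound clauses even the weak property. Over $0$ and $s$, for r.e. targets without background knowledge, they have the strong one, already with one new predicate and one body literal.

The table also ranks the possible bias shifts for a constrained learner. While invented predicates have at most $k$ arguments, neither more predicates nor longer clauses will define $R_k$. Once $k+1$ arguments are allowed, neither is needed for any r.e. target.

## 7. Conclusions

For constrained programs over zero and successor, the exact price of Kleene's theorem is one invented predicate with one more argument than the target. In particular, Stahl's square numbers need only one binary predicate and no existential variables, and unary predicates do not suffice.

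These results concern definability. The derivations in our programs are extremely long, and we give no method for finding the programs from examples. It remains open how the necessary arity changes when derivations are required to be short.
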